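# Translating Büchi Automata to FDFWs without Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the translation of a Büchi automaton with $n$ states to a family of deterministic finite automata (FDFW) for the same language. For saturated FDFWs the cost is known to be $2^{\Theta(n\log n)}$. We show that without saturation the cost depends on the alphabet $\Sigma$. We give a translation of size $2^{O(n)}\cdot\min(n,\lceil\log|\Sigma|\rceil)^n$, which is $2^{O(n)}$ for every fixed alphabet. For an alphabet of size $2^{O(n\log^4 n)}$ we prove a lower bound of $n^{(1-o(1))n}$, so the worst case over all alphabets is $n^{(1+o(1))n}$. More generally, if each leading state may have $r$ progress automata, then the worst case over all alphabets is $(n/r)^{(1+o(1))n}$ as $n/r\to\infty$.

## 1 Introduction

An $\omega$-regular language is determined by its ultimately periodic words $uv^\omega$, so it can be represented by automata on finite words [6]. A family of deterministic finite automata (FDFW) [1,2] does this with a leading automaton, which reads $u$, and one progress automaton for each leading state, which reads $v$. A word is accepted if one of its decompositions $(u,v)$ is accepted. The family is *saturated* if it treats alike all decompositions of a word in which $v$ closes a loop of the leading automaton.

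Angluin, Boker and Fisman [1] showed that translating a nondeterministic Büchi automaton (NBW) with $n$ states to a saturated FDFW costs $2^{\Theta(n\log n)}$. Li, Tsay, Turrini, Vardi and Zhang [12] gave a direct translation of this complexity, based on right congruences, with an explicit bound of $n^{(3+o(1))n}$ states. In both works, optimality follows from lower bounds for Büchi complementation [14,17], because a saturated FDFW can be complemented at no cost.

This argument does not apply to an unsaturated FDFW for the language of the NBW. Unsaturated families arise in learning [10]. The *almost saturated* ones still define $\omega$-regular languages [11], can be exponentially smaller than saturated ones, and can require an exponential blow-up for complementation [4]. Other succinct variants have recently been studied for probabilistic model checking [3]. To our knowledge, the best bounds for translating NBWs to arbitrary or to almost saturated FDFWs were the usual subset lower bound $2^{\Omega(n)}$ and the upper bound $2^{O(n\log n)}$ inherited from the saturated case.

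*Contribution.* We show that each end of this range is the right answer for suitable alphabets.

| FDFW for the language of the NBW | Fixed alphabet, at least two letters | Arbitrary alphabets |
|---|---|---|
| Saturated (known) | $2^{\Theta(n\log n)}$ | $2^{\Theta(n\log n)}$ |
| Almost saturated, or arbitrary (this paper) | $2^{\Theta(n)}$ | $n^{(1+o(1))n}$ |

First, we allow $r$ progress automata for each leading state and give a translation of size $2^{O(n)}(n/r)^n$ (Theorem 1). Second, we spread these $r$ automata over $r$ consecutive positions of the input. This gives an ordinary FDFW of size $2^{O(n)}\min(n,\lceil\log|\Sigma|\rceil)^n$ (Theorem 2), which is $2^{o(n\log n)}$ whenever $\log|\Sigma|=n^{o(1)}$. Finally, our main result shows that over arbitrary alphabets Theorem 1 is optimal up to a factor $(2\log(n/r))^{O(n)}$, for all $r\le n/2$ (Theorem 3).

The lower bound cannot be taken from complementation. We instead construct an accepted word such that each of its accepted decompositions can be changed, in one letter and unnoticed by the family, into a decomposition of a rejected word.

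The proofs are collected in Appendix A.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and take logarithms to base $2$. Alphabets are finite and have at least two letters.

**NBWs.** An NBW $\mathcal A=(Q,I,\delta,F)$ accepts an infinite word if some run on it from $I$ visits $F$ infinitely often. Its language is $\mathcal L(\mathcal A)$, and $n=|Q|$. For $S\subseteq Q$ and $x\in\Sigma^*$, let $\delta(S,x)$ be the set of states reachable from $S$ on $x$. Let $\delta^F(S,x)$ be the set of those reachable by a run that visits $F$ after its first position. Deterministic automata on finite words (DFWs) are complete, and $\mathcal D(x)$ is the state that a DFW $\mathcal D$ reaches on $x$.

**UP-words.** A *decomposition* of an ultimately periodic word (UP-word) $\alpha$ is a pair $(u,v)\in\Sigma^*\times\Sigma^+$ with $\alpha=uv^\omega$.

**FDFWs.** We use the following extension of the definition in [12], which is the case $r=1$.

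**Definition 1 ($r$-FDFW).** An $r$-FDFW $\mathcal F$ consists of a leading DFW $\mathcal M$ and progress DFWs $\mathcal N_{q,1},\dots,\mathcal N_{q,r}$ for each state $q$ of $\mathcal M$. A decomposition $(u,v)$ is *normalized* if $\mathcal M(uv)=\mathcal M(u)$. It is *accepted* if it is normalized and some $\mathcal N_{\mathcal M(u),j}$ accepts $v$. A UP-word is accepted if one of its decompositions is. An FDFW is a $1$-FDFW.

We say that $\mathcal F$ is a family *for* $L$ if it accepts exactly the UP-words of $L$. Its *size* is its total number of states. It is *saturated* if any two normalized decompositions of the same word are both accepted or both rejected. It is *almost saturated* if it accepts $(u,v^i)$ for all $i\ge1$ whenever it accepts $(u,v)$.

## 3 Smaller FDFWs for NBWs

In this section we fix an NBW $\mathcal A$ with $n$ states. We construct $r$-FDFWs in Sect. 3.1 and ordinary FDFWs in Sect. 3.2.

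### 3.1 Leading DFWs with Few Blocks

All our progress DFWs perform the same test, which goes back to the breakpoint construction [15]. Say that a word $v$ *sustains* a nonempty set $T\subseteq Q$ if $T\subseteq\delta^F(T,v)$.

**Lemma 1.** *The words that sustain $T$ are recognized by a DFW $\mathcal N_T$ with at most $3^n$ states. If $v$ sustains $T$, then so does $v^i$ for every $i\ge1$. If moreover $T\subseteq\delta(I,u)$, then $uv^\omega\in\mathcal L(\mathcal A)$.*

The leading DFW has to suggest a suitable set $T$ at some position of the period. It keeps an ordered partition of the reachable states, as in [7,9,12], but with a bounded number of blocks. When it has to merge two blocks, it suggests each of their states as a singleton. For later use, we let it read $h$ letters at a time.

**Definition 2 (Leading DFW $\mathcal M_{k,h}$).** Let $k,h\ge1$. A *macrostate* is a sequence of at most $k+1$ disjoint nonempty subsets of $Q$, called *blocks* and ordered from lowest to highest. Each state in a block may be *marked*, and each block may be *waiting*. The initial macrostate has the single block $I$, with nothing marked or waiting, or no block if $I=\emptyset$. The macrostate without blocks is a sink. For any other macrostate, the successor on $x\in\Sigma^h$ is computed in three stages.

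1. *Merge.* If there are $k+1$ blocks, take the lowest pair of adjacent blocks that have at most $2n/k$ states together. Replace the pair by its union, which is not waiting. Marks are kept.
2. *Split.* If no block is waiting, make all blocks waiting. Then *select* the lowest waiting block. Replace it by its unmarked part and, directly above, its marked part, omitting an empty part. The new blocks are not waiting, and their marks are erased.
3. *Move.* Replace each block $B$ by its *successor*, the set of states $q$ for which $B$ is the highest block with $q\in\delta(B,x)$. Mark such a state iff $q\in\delta(B^\bullet,x)\cup\delta^F(B,x)$, where $B^\bullet$ is the marked part of $B$. Successors inherit the order and the waiting status. Empty blocks are deleted.

The *candidates* of a macrostate are the selected block and the singletons of the states in the merged pair.

The pair in stage 1 exists because the sizes of the $k$ adjacent pairs sum to at most $2n$. Stages 1 and 2 do not depend on $x$, so the candidates are well defined, and there are at most $2n/k+1$ of them. If $k\ge n$, no merge occurs and there is at most one candidate. The blocks of $\mathcal M_{k,h}(u)$ partition $\delta(I,u)$.

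**Lemma 2.** *Every UP-word of $\mathcal L(\mathcal A)$ has a decomposition $(u,v)$ with $u,v\in(\Sigma^h)^*$ such that $\mathcal M_{k,h}(uv)=\mathcal M_{k,h}(u)$ and $v$ sustains a candidate of this macrostate.*

The idea is that a periodic accepting run either meets a merged pair, in which case a singleton is sustained, or is never affected by the merges. If no such run meets a merged pair, the coarse partition is enough to isolate a sustained block. Giving each candidate its own progress DFW yields our first bound.

**Theorem 1.** *For $1\le r\le n$, there is an almost saturated $r$-FDFW for $\mathcal L(\mathcal A)$ with at most $(26n/r)^n$ leading states and at most $3^n$ states in each progress DFW.*

### 3.2 FDFWs over Small Alphabets

An FDFW may accept a word through any rotation of its period. We can therefore store the input in a buffer, update the macrostate once every $r$ letters, and test one candidate at each of the $r$ positions in between. A buffer for about $n/\log|\Sigma|$ letters costs only a factor $2^n$.

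**Theorem 2.** *Let $\kappa=\min(n,\lceil\log|\Sigma|\rceil)$. There is an almost saturated FDFW for $\mathcal L(\mathcal A)$ with at most $(104\kappa)^n$ leading states and at most $2n\cdot3^n$ states in each progress DFW.*

**Corollary 1.** *Over every fixed alphabet, the worst-case size of a smallest FDFW for the language of an $n$-state NBW is $2^{\Theta(n)}$.*

*Remark 1.* Li et al. [12] note that their construction uses one automaton for the periods after a given prefix, whereas the complementation of Breuers et al. [5] uses several. The parameter $r$ measures the same resource for the language itself. For $r=n$, a bound of $2^{O(n)}$ is immediate: use the subset construction and test every reachable state for an accepting loop. Merging adjacent blocks also appears in the determinization framework of Löding and Pirogov [13]. Here the merges are chosen by size, and the singleton candidates make up for the information that they lose.

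## 4 Lower Bounds for Large Alphabets

We now show that Theorem 1 is nearly optimal. No form of saturation is assumed.

**Theorem 3.** *Let $1\le r\le n/2$, $m=n/r$ and $\ell=\lceil\log m\rceil$. There is an NBW $\mathcal A$ with $n$ states and at most $2^{n^2}$ letters with the following property. Every $r$-FDFW for $\mathcal L(\mathcal A)$ has a progress DFW with more than $m^n$ states, or has more than*
$$\Big(\frac{m}{200\,\ell^4}\Big)^n$$
*leading states. For $r=1$, the alphabet has $2^{O(n\log^4n)}$ letters.*

**Corollary 2.** *Over arbitrary alphabets, the worst-case size of a smallest $r$-FDFW for the language of an $n$-state NBW is $(n/r)^{(1+o(1))n}$ as $n/r\to\infty$. In particular, it is $n^{(1+o(1))n}$ for FDFWs, whether or not they are required to be almost saturated.*

The corollary follows directly from Theorems 1 and 3. By Theorem 2, a lower bound of $n^{(1-o(1))n}$ for FDFWs requires $\log|\Sigma|\ge n^{1-o(1)}$, so the large alphabet cannot be avoided.

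### 4.1 The Automaton

Theorem 3 is trivial if $m<200\ell^4$, so assume $m\ge200\ell^4$. Since $m\le2^\ell$, this forces $\ell\ge24$. Put
$$w=2r\ell^3,\qquad t=\Big\lfloor\frac{m}{6\ell^4}\Big\rfloor,\qquad D=3nr\ell^2 .$$
Then
$$2\le t<m\le2^\ell,\qquad tw\le\frac{n}{3\ell},\qquad D\le\frac{wn}{16},\qquad \frac{D}{2w}\le\frac n\ell. \tag{1}$$

The state set $Q$ of $\mathcal A$ is the disjoint union of sets $H_1,\dots,H_t$ of size $2w$, the accepting set $F$ of size $w$, and a set $X$ containing the remaining states. By (1), $|X|\ge n-n/\ell$. All states are initial. Following the full automata technique [17], the letters are relations $b\subseteq Q\times Q$, with $\delta(p,b)=b(p)=\{q\mid(p,q)\in b\}$. We take all relations in which every state has at most $2w$ incoming edges. There are at most $(n+1)^{2wn}$ of them, which is $2^{O(n\log^4n)}$ for $r=1$.

Suppose that $\mathcal F=(\mathcal M,\{\mathcal N_{q,j}\})$ is an $r$-FDFW for $\mathcal L(\mathcal A)$ with at most $(t/16)^n$ leading states and at most $m^n$ states in each progress DFW. As $t/16\ge m/(192\ell^4)$, it suffices to derive a contradiction.

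### 4.2 Stacks and Links

We build a *guide word* $a_0a_1\cdots$ one step at a time, and write $q_\tau=\mathcal M(a_0\cdots a_{\tau-1})$. Later we will change some of its letters without changing the states $q_\tau$.

**Definition 3 (View).** The *view* of a letter $b$ at time $\tau$ consists of $\mathcal M(a_0\cdots a_{\tau-1}b)$ and the states $\mathcal N_{q_\sigma,j}(a_\sigma\cdots a_{\tau-1}b)$ for all $j\in[r]$ and all $\sigma\ge0$ with $\tau-2\ell<\sigma\le\tau$.

The view records what the leading DFW and all recently started progress DFWs retain of $b$. At any given time there are at most $m^{n(1+2\ell r)}\le2^D$ views.

With the guide word we build a sequence of stacks. A *stack* $K=(K_1,\dots,K_d)$ of *height* $d\in[t]$ is a sequence of disjoint subsets of $Q$, called *layers*, each of size between $w$ and $2w$. The states in $K_j$ have *level* $j$. We also write $K$ for the union of the layers. The stack at time $0$ is $(H_1)$.

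**Definition 4 (Link).** Let $K$ and $K'$ be the stacks at times $\tau$ and $\tau+1$, and let $x\in K'$. A letter is *monotone except at $x$* if all its edges start in $K$, no edge into $K'\setminus\{x\}$ decreases the level, and every edge into $K'\cap F$ increases the level.

A *link to $x$* is a pair $(p,b)$ such that $p\in K$, the letter $b$ is monotone except at $x$ and leads $\mathcal M$ from $q_\tau$ to $q_{\tau+1}$, and $b(p)\cap K'=\{x\}$. The link is

- *plain* if $b=a_\tau$;
- *fragile* if some letter $b'$, monotone except at $x$, has the same view as $b$ and satisfies $b'(p)\cap K'=\emptyset$.

A *step* consists of a choice of $a_\tau$, of $K'$, and of one plain or fragile link to each $x\in K'$. We use three kinds of steps.

A *push* applies when $d<t$ and all layers have size $2w$. Its letter maps $K_j$ injectively into $H_j$ for $j<d$, maps one half of $K_d$ injectively into $H_d$, and maps the other half bijectively onto $F$. The images form the new stack, with $K'_{d+1}=F$. Each edge gives a plain link.

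In the other two kinds of steps, all letters consist of a *carry relation* $c$ and additional edges into $X$. Here $c$ is the union of fixed injections $K_j\to H_j$ for $j\in[d]$. Thus, in all three kinds, **each guide letter or link letter determines the stack before the step**: the layers can be read off from its edges into $H_1,\dots,H_t$ and $F$.

These two kinds rely on the generalization of the Sauer–Shelah lemma due to Natarajan [16], in the sharper form of Haussler and Long [8]. Let $\Lambda\subseteq[t]^Y$, $Z\subseteq Y$, and $f,g\colon Z\to[t]$ with $f<g$ pointwise. We say that $\Lambda$ *shatters* $(Z,f,g)$ if every function on $Z$ that agrees at each point with $f$ or with $g$ is the restriction of a member of $\Lambda$.

**Lemma 3 ([8,16]).** *For all $t\ge2$ and $1\le k\le|Y|$, every $\Lambda\subseteq[t]^Y$ with $|\Lambda|>\big(e|Y|\binom t2/k\big)^k$ shatters a triple $(Z,f,g)$ with $|Z|=k$.*

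**Lemma 4 (Refresh).** *For every stack of height $d$ and every $J\subseteq[d]$, there are a step and a set $J'\subseteq J$ with $|J'|\ge|J|/2$ such that the height is unchanged, all links preserve the level, and*

1. *for $j\in J'$, we have $|K'_j|=2w$ and the links to $K'_j$ are fragile;*
2. *for $j\notin J'$, we have $|K'_j|=|K_j|$ and the links to $K'_j$ are plain.*

Here each layer in $J$ is connected by an arbitrary relation to its own part of $X$. A view may retain all edges of some of these layers, but it is too small to do so for most of them.

**Lemma 5 (Pop).** *For every stack of height $t$ whose layers have size $2w$, there is a step to a stack of some height $i<t$ such that*

1. *for $j<i$, the links to $K'_j$ are plain and preserve the level;*
2. *the links to $K'_i$ are fragile and start at levels greater than $i$.*

This is where the bound $(t/16)^n$ is needed. Each state of $X$ takes its predecessors from one of the $t$ layers, and the leading DFW is too small to remember which one. So a single run can be moved to a lower level without affecting the leading state.

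### 4.3 The Fooling Word

We arrange the steps in *rounds* of length $\ell+1$. A round starts with $J=[d]$ and makes $\ell$ refresh steps, removing $J'$ from $J$ after each. Since $t<2^\ell$, the set $J$ is then empty and all layers have size $2w$. The round ends with a push if $d<t$ and with a pop if $d=t$.

**Lemma 6.** *The steps can be chosen so that there are a UP-word $\alpha=b_0b_1\cdots$ and an ultimately periodic accepting run $\rho_0\rho_1\cdots$ of $\mathcal A$ on $\alpha$ such that $(\rho_\tau,b_\tau)$ is the chosen link to $\rho_{\tau+1}$ for every $\tau$, and the level of $\rho$ decreases infinitely often.*

The run is found by following links backwards. It visits $F$ at pushes and comes down again at pops. Every other run must join $\rho$ in order to come down, and it cannot leave $\rho$ afterwards. Cutting $\rho$ once in each period therefore destroys all accepting runs. Since $\rho$ uses a fragile link in every round, the cut can be hidden wherever the period starts.

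**Lemma 7.** *If $\mathcal F$ accepts $\alpha$, then it also accepts a UP-word outside $\mathcal L(\mathcal A)$.*

Lemmas 6 and 7 contradict the assumption that $\mathcal F$ is a family for $\mathcal L(\mathcal A)$. This proves Theorem 3.

## 5 Connection to Complementation

The FDFW constructed in [12] is a family for the complement of $\mathcal L(\mathcal A)$. Its optimality is proved there through a translation of saturated FDFWs to NBWs. For the complement, dropping saturation does not give a bound like Theorem 2, as a direct adaptation of Michel's argument [14] shows.

**Proposition 1.** *For every $n$, there is an NBW with $3n+3$ states over two letters such that every FDFW for its complement, saturated or not, has size at least $\sqrt{n!}$.*

Exchanging accepting and rejecting progress states complements a saturated FDFW. Hence the languages of these NBWs need saturated FDFWs of size $2^{\Omega(n\log n)}$, while Theorem 2 gives them almost saturated FDFWs of size $2^{O(n)}$.

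## 6 Concluding Remarks

We have shown how far the $2^{O(n\log n)}$ translation from an NBW to an FDFW for the same language can be improved by giving up saturation. Over a fixed alphabet, the factor $\log n$ disappears from the exponent. Over arbitrary alphabets it remains, and the worst-case size is $n^{(1+o(1))n}$.

We have not proved a matching lower bound for alphabets of intermediate size. For example, with polynomially many letters the worst case lies between $2^{\Omega(n)}$ and $2^{O(n\log\log n)}$. It is also open whether the factor $\ell^4$ in Theorem 3 can be replaced by a constant.

## A Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 1.** After reading $x$, the DFW $\mathcal N_T$ stores the nested pair of sets $\delta^F(T,x)\subseteq\delta(T,x)$. It can update this pair because $\delta^F(T,xa)=\delta(\delta^F(T,x),a)\cup(\delta(T,xa)\cap F)$.

If $v$ sustains $T$, each state of $T$ has a predecessor in $T$ along a run on $v$ that enters $F$. Following predecessors $i$ times shows that $v^i$ sustains $T$. Following them until a state repeats gives $p\in T$ and $i\ge1$ with $p\in\delta^F(p,v^i)$. If $p\in\delta(I,u)$, then $uv^\omega$ is accepted. ∎

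**Proof of Lemma 2.** The word is also ultimately periodic over $\Sigma^h$. So it has a decomposition $(u,x_0\cdots x_{\pi-1})$, with $x_\tau\in\Sigma^h$, that is normalized for $\mathcal M_{k,h}$. Let $s_\tau=\mathcal M_{k,h}(ux_0\cdots x_{\tau-1})$, and extend $x_\tau$ and $s_\tau$ periodically to all $\tau\in\mathbb Z$.

A *path* is a sequence of states $\rho_\tau$, each lying in a block of $s_\tau$, with $\rho_{\tau+1}\in\delta(\rho_\tau,x_\tau)$. Its step $\tau$ is *accepting* if $\rho_{\tau+1}\in\delta^F(\rho_\tau,x_\tau)$. A *cycle* is a periodic path on $\mathbb Z$, and periods are always taken to be multiples of $\pi$. A cycle is accepting if it has an accepting step.

An accepting cycle $\rho$ exists. Indeed, an accepting run has two accepting steps that start in the same state at times congruent modulo $\pi$, and we repeat the part between them.

Suppose that some accepting cycle, of period $\Pi$, is in a state $p$ of the merged pair at a time $\tau$. We may take $\tau\ge0$. Then $x_\tau\cdots x_{\tau+\Pi-1}$ sustains the candidate $\{p\}$ of $s_\tau$, and we are done. So assume that *no accepting cycle ever lies in a merged pair*.

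Each state $q$ of $s_{\tau+1}$ lies in the successor of a block $B$. Choose a *parent* $p\in B$ with $q\in\delta(p,x_\tau)$, depending only on $q$ and $\tau\bmod\pi$. If $q$ is marked, choose it so that $p\in B^\bullet$ or $q\in\delta^F(p,x_\tau)$. Call a path *canonical* if each of its states is the parent of the next. We compare paths by the positions of their blocks, and use three facts.

(a) *If a canonical path is strictly (weakly) below another path before Move, then it is strictly (weakly) below it after Move.* The canonical path goes to the successor of its own block. The other path goes to the successor of its own block or of a higher one.

(b) *A canonical cycle that never lies in a merged pair lies in the selected block infinitely often.* The number of waiting blocks decreases in every transition that does not make all blocks waiting. So all blocks are made waiting infinitely often. Between two such events the block of the cycle must stop waiting, which can happen only by selection.

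(c) *A canonical cycle $\gamma$ that is not accepting never lies in the marked part of the selected block.* If $\gamma_{\tau+1}$ is marked, then $\gamma_\tau$ is marked after Split. So its block was not selected at time $\tau$, and $\gamma_\tau$ was already marked in $s_\tau$. By backward induction and periodicity, $\gamma$ is either never marked or never in the selected block.

Follow parents backwards from $\rho_0$. This gives a canonical path $(\sigma_\tau)_{\tau\le0}$ with $\sigma_0=\rho_0$. For all sufficiently small $\tau$, it coincides with a canonical cycle $\gamma$.

We claim that $\gamma$ is accepting. Since $\rho$ avoids the merged pairs, (a) shows that if $\sigma$ were strictly below $\rho$ at some time, it would remain so until time $0$. This is impossible. By periodicity, $\gamma$ is never strictly below $\rho$.

Suppose that $\gamma$ is not accepting. Then the property that $\gamma$ is weakly below a given path is preserved by Merge, by Split because of (c), and by Move because of (a). Apply this to the path that follows $\sigma$ until time $0$ and then follows $\rho$. We obtain that $\gamma$ is weakly below $\rho$ at all times $\tau\ge0$. Hence the two cycles lie in the same block at all these times. They also lie in the same block after each Split, since otherwise (c) and (a) would put $\gamma$ strictly below $\rho$ at the next time.

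It follows that $\rho$ always moves to the successor of its own block. So it becomes marked after an accepting step and stays marked until this block is selected. The block is never merged, so by (b) it is eventually selected. By (c), Split then separates $\rho$ from $\gamma$. This contradiction proves the claim.

Being accepting, $\gamma$ avoids the merged pairs, so (b) applies to it. Let $T_\tau$ be its block in $s_\tau$, and let $T'_\tau\subseteq T_\tau$ be its block after Split. Then $T_{\tau+1}\subseteq\delta(T'_\tau,x_\tau)$. Choose consecutive times $0\le\tau_1<\tau_2$ at which this block is selected, such that $\gamma$ has an accepting step in $[\tau_1,\tau_2)$. Then $\gamma_{\tau_2}$ is marked, so $T'_{\tau_2}$ is the marked part of $T_{\tau_2}$. The marks of the block were erased at time $\tau_1$, so induction on the marking rule gives
$$T'_{\tau_2}\subseteq\delta^F(T_{\tau_1},x_{\tau_1}\cdots x_{\tau_2-1}).$$
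For a period $\Pi>\tau_2-\tau_1$ of $\gamma$, we conclude that
$$T_{\tau_1}=T_{\tau_1+\Pi}\subseteq\delta(T'_{\tau_2},x_{\tau_2}\cdots x_{\tau_1+\Pi-1})\subseteq\delta^F(T_{\tau_1},x_{\tau_1}\cdots x_{\tau_1+\Pi-1}).$$
Since $T_{\tau_1}$ is a candidate of $s_{\tau_1}$, the lemma follows. ∎

**Proof of Theorem 1.** Let $k=\min(n,\lceil4n/r\rceil)$. If $k=n$, each macrostate has at most one candidate. Otherwise $r>4$, and there are at most $r/2+1\le r$ candidates.

In a macrostate, each state is absent or has one of $k+1$ positions and a mark bit. There are at most $2^n$ choices for the waiting blocks. As $k\le5n/r$, the DFW $\mathcal M_{k,h}$ has at most $(2k+3)^n2^n\le(26n/r)^n$ states, for every $h$.

Take $\mathcal M_{k,1}$ as the leading DFW. Attach $\mathcal N_T$ for each candidate $T$, and pad with DFWs that reject everything. By Lemma 1, the family is almost saturated and accepts only words of $\mathcal L(\mathcal A)$. By Lemma 2, it accepts all UP-words of $\mathcal L(\mathcal A)$. ∎

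**Proof of Theorem 2.** Let $r=\lfloor n/\kappa\rfloor\ge n/(2\kappa)$, choose $k$ as in the previous proof, and number the at most $r$ candidates of each macrostate.

The leading states are pairs $(s,y)$, where $s$ is a state of $\mathcal M_{k,r}$ and $y$ is a word of length less than $r$. Each input letter is appended to $y$. When the length reaches $r$, the word is applied to $s$ and the buffer is emptied. If $r=1$, the buffer is always empty. Otherwise $|\Sigma|\le2^\kappa$, and it has fewer than $|\Sigma|^r\le2^n$ possible contents. So there are at most $(52n/r)^n\le(104\kappa)^n$ leading states.

For a leading state $(s,y)$, let $T$ be candidate number $|y|+1$ of $s$. If there is no such candidate, the progress DFW rejects everything. Otherwise it accepts $v$ iff the longest prefix of $yv$ whose length is divisible by $r$ sustains $T$. This requires a state of $\mathcal N_T$, a counter modulo $r$ and one bit, hence at most $2n\cdot3^n$ states.

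Let $(u,v)$ be normalized at $(s,y)$. Then $u=u_0y$ with $\mathcal M_{k,r}(u_0)=s$, the length of $v$ is a positive multiple of $r$, and $v=zy$ for some $z$. So $(u,v^i)$ is accepted iff $T$ exists and $(yz)^i$ sustains it. Since $uv^\omega=u_0(yz)^\omega$, Lemma 1 shows that the FDFW is almost saturated and accepts only words of $\mathcal L(\mathcal A)$.

Conversely, let $(u_0,v_0)$ be given by Lemma 2 with $h=r$, where $v_0$ sustains candidate number $j$. Write $v_0=yz$ with $|y|=j-1$. Then $(u_0y,zy)$ is an accepted decomposition of the same word. ∎

**Proof of Corollary 1.** The upper bound is Theorem 2. For the lower bound, let $a,b$ be distinct letters. The language $\Sigma^*a\Sigma^{k-1}ba^\omega$ has an NBW with $k+2$ states. In every decomposition $(u,v)$ of a word $xba^\omega$, the word $xb$ is a prefix of $u$. So the leading state reached on $x$ determines whether $xba^\omega$ is accepted, that is, whether the $k$-th last letter of $x$ is $a$. This requires $2^k$ leading states. ∎

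### A.2 Proofs in Section 4

**Proof of Lemma 3.** We recall the standard argument that $\Lambda$ shatters at least $|\Lambda|$ triples, counting all sizes of $Z$. This is clear for $Y=\emptyset$. Otherwise, partition $\Lambda$ by the value at a point $y$ and apply induction to each part on $Y\setminus\{y\}$. A triple shattered by exactly $j\ge1$ parts is shattered by $\Lambda$, and so are $\binom j2$ extensions of it to $y$. As $1+\binom j2\ge j$, the claim follows.

The number of triples with $|Z|\le k$ is $\sum_{j\le k}\binom{|Y|}{j}\binom t2^j\le\big(e|Y|\binom t2/k\big)^k$. So a larger triple is shattered, and we restrict it to $k$ points. ∎

**Proof of Lemma 4.** If $J=\emptyset$, take $a_\tau=c$ and $K'_j=c(K_j)$. Otherwise choose disjoint sets $X_j\subseteq X$, for $j\in J$, of size $s=\lfloor|X|/|J|\rfloor$. From (1) and $|X|\ge n/2$ we get $s\ge20w$ and $s|J|\ge n/4$.

Consider all letters $c\cup R$ with $R\subseteq\bigcup_{j\in J}K_j\times X_j$. Some set $\mathcal C$ containing at least a $2^{-D}$ fraction of them has a single view. For $j\in J$ and $p\in K_j$, let
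$$\mathcal R_p=\{\,b(p)\cap X_j\mid b\in\mathcal C\,\},$$
and call $p$ *rich* if $|\mathcal R_p|>2^{s/2}$. Let $J'$ be the set of $j\in J$ for which $K_j$ has a rich state $p_j$.

We have $|\mathcal C|\le\prod_p|\mathcal R_p|$. If $|J'|<|J|/2$, more than $w|J|/2$ of these states are not rich. The fraction of letters in $\mathcal C$ is then less than
$$2^{-ws|J|/4}\le2^{-wn/16}\le2^{-D},$$
a contradiction. So $|J'|\ge|J|/2$.

Since $\log(ey)\le y/2$ for $y\ge10$, we have $(es/(2w))^{2w}\le2^{s/2}$. For $j\in J'$, Lemma 3 for two-valued functions therefore gives a set $K'_j\subseteq X_j$ of size $2w$ such that every subset of $K'_j$ has the form $b(p_j)\cap K'_j$ with $b\in\mathcal C$. For $j\notin J'$, put $K'_j=c(K_j)$. Let $a_\tau$ be any member of $\mathcal C$.

In every letter of $\mathcal C$, all edges into $K'$ preserve the level. For $j\notin J'$ and $p\in K_j$, the pair $(p,a_\tau)$ is a plain link to $c(p)$. For $j\in J'$ and $x\in K'_j$, there are $b,b'\in\mathcal C$ with $b(p_j)\cap K'=\{x\}$ and $b'(p_j)\cap K'=\emptyset$. So $(p_j,b)$ is a fragile link to $x$. ∎

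**Proof of Lemma 5.** For each $\lambda\in[t]^X$, consider the $2^{2w|X|}$ letters
$$c\cup\bigcup_{x\in X}Y_x\times\{x\},\qquad Y_x\subseteq K_{\lambda(x)}.$$
Choose a set $\mathcal C_\lambda$ that contains at least a $2^{-D}$ fraction of them and has a single view. Let $q_\lambda$ be the leading state in this view. Let $E_\lambda$ be the set of $x$ for which $Y_x$ is the same in all letters of $\mathcal C_\lambda$. Then $2w|E_\lambda|\le D$, so $|E_\lambda|\le n/\ell$ by (1).

We have $t^{n/\ell}\le2^n$. Hence the triple $(q_\lambda,E_\lambda,\lambda|_{E_\lambda})$ takes at most $(t/16)^n\cdot2^n\cdot2^n=(t/4)^n$ values, while the number of functions $\lambda$ is $t^{|X|}\ge(t/2)^n$. So the triple has a constant value $(q,E,\lambda_E)$ on some set $\Lambda$ of at least $2^n$ functions.

We apply Lemma 3 with $k=tw\le|X|$. This is possible because $e|X|\binom t2/(tw)\le ent/(2w)\le m^2$, and $m^{2tw}\le2^{2n/3}<|\Lambda|$ by (1). Let $(Z_0,f,g)$ be the shattered triple. As $|Z_0|=tw$, the function $f$ has a constant value $i<t$ on some $Z\subseteq Z_0$ of size $w$. All members of $\Lambda$ agree on $E$, so $Z\cap E=\emptyset$.

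Put $K'=(c(K_1),\dots,c(K_{i-1}),Z)$. Choose $\lambda_0\in\Lambda$ with value $i$ throughout $Z$, and choose $a_\tau\in\mathcal C_{\lambda_0}$. Then $q_{\tau+1}=q$. All edges of $a_\tau$ into $Z$ start in $K_i$. So for $j<i$ and $p\in K_j$, the pair $(p,a_\tau)$ is a plain link to $c(p)$.

For $x\in Z$, choose $\lambda\in\Lambda$ with $\lambda(x)=g(x)>i$ and with value $i$ on $Z\setminus\{x\}$. Since $x\notin E_\lambda$, there are $b,b'\in\mathcal C_\lambda$ and $p\in K_{g(x)}$ with $(p,x)\in b\setminus b'$. The two letters have the same view and lead $\mathcal M$ to $q$. In both, all edges into $K'\setminus\{x\}$ preserve the level, so none of these edges starts in $p$. Thus $b(p)\cap K'=\{x\}$ and $b'(p)\cap K'=\emptyset$, and $(p,b)$ is a fragile link to $x$. ∎

**Proof of Lemma 6.** The choices available at time $\tau$ depend only on the position in the round, the stack, the set $J$, the state $q_\tau$, and the pairs $(q_\sigma,a_\sigma)$ with $\tau-2\ell<\sigma<\tau$. We fix each step as a function of these finitely many data. The sequence of stacks and steps is then periodic from some time $\tau_0$ on, say with period $\pi$.

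The periodic part contains a pop, because the height is bounded. Let $i$ be the least height produced by a pop in this part. All stacks in this part have height at least $i$.

Start in the top layer just after such a pop to height $i$, and follow the chosen links backwards, counting time modulo $\pi$. In this direction the level decreases only at a push, from $d+1$ to the height $d\ge i$ before the push. So the level is always at least $i$. As there are finitely many pairs of a state and a time modulo $\pi$, we eventually enter a cycle.

Read this cycle forwards. Just after a pop to height $i$, its level is exactly $i$. Just before that pop, its level is greater than $i$, by Lemma 5. So the level decreases on the cycle, and it must also increase somewhere. The only links that increase the level are those into $F$ at a push. Hence the cycle visits $F$.

Unrolling the cycle gives periodic sequences $\rho_\tau$ and $b_\tau$ for $\tau\ge\tau_0$. We extend them to time $0$ by following links backwards. Since all states are initial, $\rho$ is an accepting run on $\alpha$. ∎

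**Proof of Lemma 7.** Let $K^\tau$ be the stack at time $\tau$. By the definition of a link, $\mathcal M(b_0\cdots b_{\tau-1})=q_\tau$ and
$$b_\tau(\rho_\tau)\cap K^{\tau+1}=\{\rho_{\tau+1}\}\tag{2}$$
for all $\tau$. Let $(u,v)$ be an accepted decomposition of $\alpha$. Every $(uv^k,v)$ is also accepted, so we may assume that $\rho$ is periodic from time $\sigma=|u|$ on. Let $\mathcal N_{q_\sigma,j}$ be a progress DFW that accepts $v$.

*The stacks and the run have period $|v|$ from time $\sigma$ on.* For the stacks, this holds because $b_\tau$ determines $K^\tau$. For the run, take $\tau\ge\sigma$ such that the edge $(\rho_\tau,\rho_{\tau+1})$ decreases the level. The same edge belongs to $b_{\tau+|v|}$ and decreases the level there too. That letter is monotone except at $\rho_{\tau+1+|v|}$, so $\rho_{\tau+1+|v|}=\rho_{\tau+1}$. By (2), the equality propagates to all later times. Since $\rho$ is periodic from $\sigma$ on, it holds at all times from $\sigma$ on.

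*The word $v$ has length at least $2\ell+2$.* The height changes exactly at the last step of each round. So $|v|$ is a multiple of $\ell+1$. It is not $\ell+1$, because consecutive rounds start at different heights.

*The modified decomposition.* The first round that starts at or after $\sigma$ has all its refresh steps before time $\sigma+2\ell$. During these steps the level of $\rho$ is constant, and this level belongs to $J'$ in one of them. So the first time $\theta\ge\sigma$ at which $\rho$ uses a fragile link satisfies $\theta<\sigma+2\ell$. The links at times $\sigma,\dots,\theta-1$ are plain, so
$$v=a_\sigma\cdots a_{\theta-1}\,b_\theta\,z$$
for some word $z$. Let $b'$ be a letter that witnesses the fragility, and put $v'=a_\sigma\cdots a_{\theta-1}\,b'z$.

The view at time $\theta$ includes the states of $\mathcal M$ and of $\mathcal N_{q_\sigma,j}$, and it is the same for $b_\theta$ and $b'$. Therefore $(u,v')$ is normalized and $\mathcal N_{q_\sigma,j}$ accepts $v'$. So $\mathcal F$ accepts $u(v')^\omega$.

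*The NBW rejects $u(v')^\omega$.* This word has $b'$ in place of $b_\theta$ at the times $\theta+k|v|$, $k\ge0$. At all these steps, the stacks and the states of $\rho$ are the same as at step $\theta$. Hence, at every time $\tau$, the letter of $u(v')^\omega$ is monotone except at $\rho_{\tau+1}$.

Consider any infinite run on this word. It is in $K^\tau$ at every time $\tau$, since all edges of the next letter start there. If it meets $\rho$ at a time $\tau\ge\sigma$, then by (2) it follows $\rho$ up to the next modified position. There it has no successor in the next stack, which is impossible. So the run avoids $\rho$ from time $\sigma$ on. From then on its level never decreases, and it increases at each visit to $F$. Levels are at most $t$, so the run is not accepting. ∎

### A.3 Proofs in Section 5

**Proof of Proposition 1.** We use a binary encoding of Michel's automaton. Put $\langle i\rangle=ba^ib$. The NBW has initial states $1,\dots,n$, each with a loop on both letters. It can also go from $i$ to $j$ on $\langle i\rangle\langle j\rangle$, through a shared chain of $n+1$ states that counts down, the unique accepting state, and a shared chain of $n+1$ states that counts up. It accepts a word iff the graph of pairs $(i,j)$ for which $\langle i\rangle\langle j\rangle$ occurs infinitely often has a cycle.

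Let $\mathcal F$ be an FDFW of size $s$ for the complement, and regard its progress DFWs as having disjoint state sets. For a permutation $\pi$ of $[n]$, let $x_\pi=\langle\pi(1)\rangle\cdots\langle\pi(n)\rangle b$. Let $h=2s^2+1$. The graph of $(x_\pi^hb)^\omega$ is a path, so $\mathcal F$ accepts a decomposition $(u,v)$ of this word.

The factor $b^4$ occurs once in every $h|x_\pi|+1$ positions, so this number divides $|v|$. Hence $v$ contains $s^2$ consecutive copies of $x_\pi$. We can therefore write $v=y\,x_\pi^k\,z$ with $k\ge1$, where $x_\pi^k$ loops on the pair $P_\pi$ of the leading state and the progress state reached after $y$.

Suppose that $P_\pi=P_{\pi'}$ for some $\pi'\ne\pi$, with loop $x_{\pi'}^{k'}$. Then $\mathcal F$ accepts $(u,\,y\,x_\pi^k\,x_{\pi'}^{k'}\,z)$. The graph of the corresponding word contains two different Hamiltonian paths, and hence a cycle. This is a contradiction. So the pairs $P_\pi$ are distinct, and $s^2\ge n!$. ∎
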